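# Time-varying Additive Models When Only the Trajectories Are Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for nonparametric regression with longitudinal data usually assume a smooth regression function. In this paper smoothness is assumed only of the trajectories. The response and covariate curves are bounded in a Hölder norm of order $r>1$. The covariates and their velocities have a bounded joint density, conditionally on the higher derivatives when $r>2$, and the covariate density is bounded below on the cube where the model is fitted. The dependence of the response on the covariates is otherwise arbitrary.

Using velocity averaging from kinetic theory, we show that the time-varying additive components then have $L^2$ smoothness of order $(r-1)/(2r)$, and in general no more. Suppose that $n$ subjects each make $N$ equally spaced visits with a uniformly random start, and that covariates are recorded without error. For any fixed number of covariates and sufficiently large class constants, the minimax integrated squared error is of order
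$$(nN^r)^{-(r-1)/(3r-1)}+n^{-(r-1)/(2r-1)}.$$
Thus, until the design becomes dense, $N$ visits of one subject are worth $N^r$ subjects seen once. A data-driven estimator attains this rate. For independent uniform visit times the same upper bound holds, and its exponent is optimal when $r\le2$.

**Key Words:** Additive model, longitudinal data, minimax rate, oracle property, phase transition, velocity averaging.

## 1 Introduction

Additive models describe the effects of several covariates without the curse of dimensionality (Stone (1985), Buja et al. (1989), Mammen et al. (1999)). For a response curve $Y(t)$ and covariate curves $\mathbf Z(t)=(Z_1(t),\dots,Z_d(t))^\top$ on $[0,1]$, Zhang et al. (2013) proposed the time-varying additive model
$$E(Y(t)\mid \mathbf Z(t)=\mathbf z)=\mu_0(t)+\sum_{k=1}^d\mu_k(t,z_k).\tag{1}$$
Assuming twice differentiable components, they showed that smooth backfitting estimates each component as well as if the others were known. Vogt (2012) studied a model of the same form for locally stationary time series.

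Much is now known about the passage from sparse to dense sampling. Mean and covariance functions are treated by Cai and Yuan (2011) and Zhang and Wang (2016), and regression models by Hu et al. (2020) and Yan et al. (2023). The two groups of results rest on different kinds of assumptions. A mean or covariance function inherits its smoothness from the trajectories, which are the objects that functional data analysis takes to be smooth. Smoothness of a regression function in $\mathbf z$ is an extra hypothesis.

For ordinary regression data some such hypothesis is unavoidable. Without one there is no rate of convergence (Devroye (1982), Györfi et al. (2002)), and confidence intervals cannot shrink (Barber (2020)). Recent minimax theory for additive regression likewise assumes smoothness, of the density-weighted components (Ferrere et al. (2026)).

We ask how well the components in (1) can be estimated when nothing is assumed about their smoothness. Let the curves be bounded in a Hölder norm of order $r>1$. Suppose that the covariates and their velocities have a bounded joint density, given the higher derivatives when $r>2$, and that the covariate density is bounded below on the fitting region. We obtain three answers.

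1. The components are automatically smooth, of order
$$\gamma=\frac{r-1}{2r}$$
in $L^2$, in both $t$ and $z_k$. This order cannot be improved.
2. With $N$ equally spaced, randomly started visits for each of $n$ subjects, and covariates recorded without error, the minimax integrated squared error is of order
$$\varepsilon_{n,N}^2=\max\Big\{(nN^r)^{-\frac{r-1}{3r-1}},\ n^{-\frac{r-1}{2r-1}}\Big\}.\tag{2}$$
The rate does not depend on $d$ and is unchanged if the other components are known. The lower bound requires the class constant to be large enough.
3. The rate is attained without knowledge of $r$ or of the class constant. When these are known, it gives honest confidence balls and valid checks of submodels of (1).

The reason for the first answer is that subjects with the same covariate value have different velocities and soon move apart. A fine pattern in the regression function is therefore erased, except for the contribution of the few subjects who travel along it.

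The second answer departs from the usual phase transition, in which $N$ visits of one subject are worth at most $N$ independent observations. Here neighboring visits reveal a subject's velocity, and so reveal which fine patterns that subject can carry.

The mechanism behind the first answer is known in kinetic theory as velocity averaging (Golse et al. (1988)). For $r=2$, the exponent $1/4$ is that of DiPerna and Lions (1989), and Lions (1995) studied the optimality of such exponents for transport equations. Our basic estimate uses the change of variables of Bouchut and Desvillettes (1999). For $r=2$, the functions in our lower bound have the geometry of curvelets (Candès and Donoho (2004)). Reconstructing curves before estimation is a familiar device for dense data (Hall et al. (2006)). What we add is an averaging lemma for random curves of any order $r>1$, its use to control the bias of interpolation in sparse designs, and the minimax theory. We know of no earlier rate for model (1) without a regularity assumption on the components.

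The rest of the paper proceeds as follows. Section 2 describes the model and the estimator, and Section 3 states the main results. Section 4 treats bandwidth choice and Section 5 discusses the scope of the results. The assumptions and proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

Let $(Y_i,\mathbf Z_i)$, $1\le i\le n$, be independent copies of $(Y,\mathbf Z)$. We observe
$$T_{ij},\qquad \mathbf Z_{ij}=\mathbf Z_i(T_{ij}),\qquad Y_{ij}=Y_i(T_{ij})+e_{ij},\qquad 1\le j\le N,$$
where the $e_{ij}$ are measurement errors. The number $N\ge1$ may depend on $n$ in any way. We consider two sampling plans.

* **(D1)** $T_{ij}=(j-U_i)/N$, where the $U_i$ are independent and uniform on $(0,1)$.
* **(D2)** The $T_{ij}$ are independent and uniform on $[0,1]$.

The model is fitted on the cube $\mathcal Z=[0,1]^d$, which the covariates may leave. Let $\chi$ be its indicator. We do not need (1) to hold. For each $t$, let $m(t,\cdot)$ minimize
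$$E\big[\chi(\mathbf Z(t))\{Y(t)-g(\mathbf Z(t))\}^2\big]$$
over additive functions $g\in L^2(\mathcal Z)$, and write
$$m(t,\mathbf z)=\mu_0(t)+\sum_{k=1}^d\mu_k(t,z_k),\qquad \int_0^1\mu_k(t,z)\,dz=0 .\tag{3}$$
If (1) holds, then $m$ is the regression function. Zhang et al. (2013) center $\mu_k$ under the law of $Z_k(t)$, which changes it only by a function of $t$.

Let $\|\cdot\|$ be the $L^2$ norm for Lebesgue measure. The terms in (3) are orthogonal, so a bound on $\|\hat m-m\|$ for an additive estimator $\hat m$ also bounds the error of every component.

### 2.2 Estimation

The estimator depends on a degree $L_0\ge0$, a number of frequencies $K$, and a time bandwidth $h\le1/(2N)$. If $L_0\ge1$ we require $N\ge4L_0+2$. Let $\mathcal V_K$ be the space of additive functions whose components are real trigonometric polynomials of period one and degree at most $K$.

For $t\le1/2$ the estimator is computed as follows. For $t>1/2$ the direction of time is reversed.

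* *Step 1.* Call a subject available at $t$ if it has a visit in each of the windows
$$[t,t+h),\qquad [t+2j/N,\ t+(2j+1)/N),\quad 1\le j\le L_0 .$$
* *Step 2.* For each available subject, take the first visit in every window. Interpolate the recorded responses and covariates by polynomials of degree $L_0$, and evaluate these at $t$. Call the results $\hat Y_i(t)$ and $\tilde{\mathbf Z}_i(t)$.
* *Step 3.* Minimize
$$\sum_{i\text{ available}}\chi(\tilde{\mathbf Z}_i(t))\{\hat Y_i(t)-g(\tilde{\mathbf Z}_i(t))\}^2$$
over $g\in\mathcal V_K$, taking the minimizer of least norm. Truncate each of its $d+1$ components at $\pm\log(n+2)$, and let $\hat m(t,\cdot)$ be their sum.

Step 3 is an ordinary additive least squares fit. Step 2 moves each observation to time $t$ along the subject's estimated trajectory. With $L_0=0$, the method simply pools the visits near $t$.

## 3 Asymptotic Properties

Let $\mathcal P(r,B)$ be the class of laws of $(Y,\mathbf Z)$ that satisfy Assumptions (A1)–(A3) of the Appendix with constant $B$. These are the three conditions on trajectories described in Section 1. Assumption (A4) on the measurement errors is in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r$, $B$ and $d$.

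**Theorem 1.** *For every law in $\mathcal P(r,B)$, the components in (3) are bounded by $C$. For $1\le k\le d$ and $0<u<1$,*
$$\int_0^1\!\!\int_0^1\{\mu_k(t,z+u)-\mu_k(t,z)\}^2dz\,dt+\int_0^{1-u}\!\!\int_0^1\{\mu_k(t+u,z)-\mu_k(t,z)\}^2dz\,dt\le Cu^{2\gamma},$$
*where $z+u$ is taken modulo one. If $B\ge10^d$, then $\gamma$ cannot be replaced by a larger number, even among laws that satisfy (1).*

The next theorem bounds the risk. Put $L=\lceil r\rceil-1$ and $M=\varepsilon_{n,N}^{-1/\gamma}$. Take $L_0=L$ if $N\ge4L+2$, and $L_0=0$ otherwise. Choose $K$ and $h$ such that
$$M\le K\le2M,\qquad \frac{c_0}{2}\le\frac{h}{\min\{N^{r-1}/K,\ 1/N\}}\le c_0,\tag{4}$$
where $c_0\le1/2$ is a small constant, depending only on $r$, $B$ and $d$, that is fixed in the proof.

**Theorem 2.** *Under (D1) or (D2), for all $n$ and $N$,*
$$\sup_{\mathcal P(r,B)}E\|\hat m-m\|^2\le C\varepsilon_{n,N}^2 .$$

For the lower bound, let $\mathcal P_1$ consist of the laws in $\mathcal P(r,B)$ that satisfy (1) with all components other than $\mu_1$ equal to zero. Define the oracle risk
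$$\mathcal R_{n,N}=\inf_{\hat\mu_1}\sup_{\mathcal P_1}E\|\hat\mu_1-\mu_1\|^2,$$
where the infimum is over all estimators.

**Theorem 3.** *Let $B\ge10^d$. The following bounds hold for all $n$ and $N$, even without measurement errors.*

*(i) Under either plan, and also when the curves are fully observed, $\mathcal R_{n,N}\ge c\,n^{-(r-1)/(2r-1)}$.*

*(ii) Under (D1), $\mathcal R_{n,N}\ge c\,\varepsilon_{n,N}^2$.*

*(iii) Under (D2) with $r\le2$, for every $\beta>0$ there is $c_\beta>0$ such that $\mathcal R_{n,N}\ge c_\beta n^{-\beta}\varepsilon_{n,N}^2$.*

Theorems 2 and 3 show that (2) is the minimax rate under (D1), and that $\hat m$ has the oracle property at the level of rates. The design becomes dense at $N\asymp n^{1/(2r-1)}$. Below this threshold the risk is that of $nN^r$ subjects seen once.

For curves with bounded second derivatives, the rate is $(nN^2)^{-1/5}+n^{-1/3}$. A total budget of $\mathcal N=nN$ visits then gives risk of order $\mathcal N^{-1/5}$ if every visit is spent on a new subject. It gives risk of order $\mathcal N^{-1/4}$ if each subject makes about $\mathcal N^{1/4}$ visits.

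Zhang et al. (2013) asked for a procedure to check submodels of (1), such as the model in which $\mu_1,\dots,\mu_d$ do not depend on $t$. Theorem 2 and Markov's inequality give one that needs no smoothness assumption on the components under either hypothesis.

**Corollary 1.** *Let $C$ be the constant in Theorem 2, let $0<\alpha<1$, and put $s=(C/\alpha)^{1/2}\varepsilon_{n,N}$. Under every law in $\mathcal P(r,B)$, the ball $\{g:\|g-\hat m\|\le s\}$ contains $m$ with probability at least $1-\alpha$. Hence, for any submodel $\mathcal M$, the test that rejects when the ball does not meet $\mathcal M$ has level $\alpha$. It has power at least $1-\alpha$ whenever $\inf_{g\in\mathcal M}\|m-g\|>2s$.*

## 4 Bandwidth Choice

The choices in (4) depend on $r$ and $B$. This dependence can be removed by splitting the subjects into two halves. On the first half, compute the estimator of Section 2.2 for every admissible triple with
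$$L_0\le\log n,\qquad K=2^j,\qquad h=2^{-j'}/N,\qquad 1\le j,j'\le2\log_2n .$$
Let $\hat m^*$ be the candidate $g$ that minimizes
$$\mathrm{CV}(g)=\text{average of }\ \chi(\mathbf Z_{ij})\{Y_{ij}-g(T_{ij},\mathbf Z_{ij})\}^2$$
over all visits of the second half.

**Theorem 4.** *Under (D1) or (D2), for every $r>1$ and $B$, and all $n\ge2$ and $N$,*
$$\sup_{\mathcal P(r,B)}E\|\hat m^*-m\|^2\le C\varepsilon_{n,N}^2 .$$

## 5 Discussion and Conclusion

Smooth trajectories with random velocities are enough to estimate a time-varying additive model at a polynomial rate. The rate is slower than the rates available for twice differentiable components, and Theorem 3 shows that this loss cannot be avoided.

The velocity condition cannot simply be dropped. If $Y$ and $\mathbf Z$ are constant in time, the problem is ordinary regression with an arbitrary bounded regression function, and the minimax risk does not tend to zero. In particular, our results do not cover baseline covariates. They also do not cover unbounded curves or covariates measured with error.

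The lower bounds concern model (1), which conditions on the current covariate value. They need not hold under the additional assumption $E(Y(t)\mid\mathbf Z)=E(Y(t)\mid\mathbf Z(t))$.

Some questions remain open. Under (D2), we have not determined the exact order of the risk for $1<N\ll n^{1/(2r-1)}$: a factor $n^{o(1)}$ remains when $r\le2$, and we have no matching lower bound when $r>2$. We do not know whether the conditioning on higher derivatives in (A2) is needed. Finally, we make no optimality claim for the separation distance in Corollary 1.

## 6 Appendix

### 6.1 Assumptions and Basic Lemmas

With $L=\lceil r\rceil-1\ge1$, define
$$\|f\|_r=\max_{0\le j\le L}\sup_t|f^{(j)}(t)|+\sup_{s\ne t}\frac{|f^{(L)}(t)-f^{(L)}(s)|}{|t-s|^{r-L}} .$$

* **(A1)** Almost surely, $\|Y\|_r\le B$ and $\|Z_k\|_r\le B$ for all $k$.
* **(A2)** For every $t$, given $\mathbf Z''(t),\dots,\mathbf Z^{(L)}(t)$, the vector $(\mathbf Z(t),\mathbf Z'(t))$ has a density on $\mathbb R^{2d}$ bounded by $B$. There is no conditioning when $r\le2$.
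* **(A3)** For every $t$, the density $p(t,\cdot)$ of $\mathbf Z(t)$ is at least $1/B$ on $\mathcal Z$.
* **(A4)** The $e_{ij}$ are i.i.d. with mean zero and variance at most $B$. The errors, the visit times and the curves are mutually independent.

Assumption (A2) holds, for example, if $\mathbf Z(t)=\mathbf U+\mathbf Vt+\mathbf W(t)$ and the random intercepts and slopes $(\mathbf U,\mathbf V)$ have a conditional density, given the process $\mathbf W$, that is bounded by $B$.

Write $|\cdot|$ for the maximum norm, and $e_{\mathbf q}(\mathbf z)=\exp(-2\pi i\,\mathbf q^\top\mathbf z)$ for $\mathbf q\in\mathbb Z^d$. By (A1) and (A2), both $\mathbf Z(t)$ and $\mathbf Z(t)$ modulo one have densities bounded by $C$. Hence, for $u>0$ and any random variable $\xi$,
$$P\{\operatorname{dist}(\mathbf Z(t),\partial\mathcal Z)\le u\}\le Cu,\qquad \sum_{\mathbf q}\big|E[\xi\,e_{\mathbf q}(\mathbf Z(t))]\big|^2\le CE\xi^2 .\tag{5}$$
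The second bound is Parseval's identity followed by Jensen's inequality.

Let $\mathcal T\subset[0,1]$ be an interval of length at least $1/2$. For $\lambda\ge1$, put
$$[F]_\lambda^2=\int_{\mathcal T}\sum_{\lambda\le|\mathbf q|<2\lambda}|F(t,\mathbf q)|^2\,dt .$$
The first lemma is the averaging lemma. The process $A$ in it may depend on $\mathbf Z$ in any way.

**Lemma 1.** *Assume (A1) and (A2). Let $A$ be a process on $\mathcal T$ with $|A|\le1$ and*
$$\{E(A(t)-A(s))^2\}^{1/2}\le|t-s|^{1/2}+\Lambda|t-s|$$
*for some $\Lambda\ge1$. Then $F(t,\mathbf q)=E[A(t)e_{\mathbf q}(\mathbf Z(t))]$ satisfies*
$$[F]_\lambda\le C\{\lambda^{-\gamma}+(\Lambda/\lambda)^{1/2}\}.$$

*Proof.* Let $\mathbf P_s$ be the Taylor polynomial of $\mathbf Z$ of degree $L$ at $s$. We first show that, for any random variable $\xi$ and any interval $J$ of length $\tau$,
$$\int_J\sum_{\lambda\le|\mathbf q|<2\lambda}\big|E[\xi\,e_{\mathbf q}(\mathbf P_s(t))]\big|^2dt\le C\min(\tau,\lambda^{-1})\,E\xi^2 .\tag{6}$$

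Let $\mathcal G$ be generated by $\mathbf Z''(s),\dots,\mathbf Z^{(L)}(s)$. The function $e_{\mathbf q}(\mathbf P_s(t))$ equals $e_{\mathbf q}(\mathbf Z(s)+(t-s)\mathbf Z'(s))$ times a $\mathcal G$-measurable factor of modulus one. By Jensen's inequality it suffices to argue conditionally on $\mathcal G$ and to omit that factor.

Let $f(\mathbf z,\mathbf v)$ be the density of the signed measure
$$E[\xi\,1\{(\mathbf Z(s)\bmod1,\mathbf Z'(s))\in\cdot\}\mid\mathcal G].$$
It vanishes for $|\mathbf v|>B$, and $\iint f^2\le CE(\xi^2\mid\mathcal G)$ by (A1) and (A2). If $f_{\mathbf q}(\mathbf v)$ is its Fourier coefficient in $\mathbf z$, the conditional expectation to be bounded is
$$\int f_{\mathbf q}(\mathbf v)\exp\{-2\pi i(t-s)\mathbf q^\top\mathbf v\}\,d\mathbf v .$$
For each $t$, its squared modulus is at most $C\int|f_{\mathbf q}|^2$.

This expression is also a one-dimensional Fourier transform, evaluated at $(t-s)(\mathbf q^\top\mathbf q)^{1/2}$. The function transformed is the integral of $f_{\mathbf q}$ over the hyperplanes orthogonal to $\mathbf q$. By Plancherel's identity and the Cauchy–Schwarz inequality on those hyperplanes, the integral of its squared modulus over $t\in\mathbb R$ is at most $C|\mathbf q|^{-1}\int|f_{\mathbf q}|^2$. Summing both bounds over $\mathbf q$ gives (6).

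Let $\tau_0$ be the largest number of the form $2^{-l}|\mathcal T|$, $l\ge0$, that does not exceed $\min(\lambda^{-1/r},\Lambda^{-1})$. For $j\ge0$, divide $\mathcal T$ into intervals of length $\tau_j=2^{-j}\tau_0$. On the interval with left endpoint $s$, put
$$F_j(t,\mathbf q)=E[A(s)e_{\mathbf q}(\mathbf P_s(t))].$$
Then $F_j\to F$ boundedly, and (6) gives $[F_0]_\lambda\le C(\lambda\tau_0)^{-1/2}$.

Consider an interval of level $j\ge1$ with left endpoint $s$, and let $s'$ be the left endpoint of its parent. On this interval,
$$F_j-F_{j-1}=E[\{A(s)-A(s')\}e_{\mathbf q}(\mathbf P_s)]-E[A(s')e_{\mathbf q}(\mathbf P_s)\{e_{\mathbf q}(\mathbf P_{s'}-\mathbf P_s)-1\}].$$
By (A1), $\mathbf P_{s'}-\mathbf P_s$ is a polynomial of degree at most $L$ in $(t-s)/\tau_j$, with random coefficients bounded by $C\tau_j^r$.

Expand the last exponential in its power series. The part of order $l$ is a sum of at most $C^l$ terms. Each is a deterministic function of $(t,\mathbf q)$ bounded by $(C\lambda)^l/l!$, times a random variable that does not depend on $(t,\mathbf q)$ and is bounded by $(C\tau_j^r)^l$. Apply (6) to each term and use Minkowski's inequality. Since $\lambda\tau_j^r\le1$, and there are at most $1/\tau_j$ intervals, we obtain
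$$[F_j-F_{j-1}]_\lambda\le C(\tau_j^{1/2}+\Lambda\tau_j+\lambda\tau_j^r)\min\{1,(\lambda\tau_j)^{-1/2}\}.$$

Now sum over $j$. The first term contributes at most $C\lambda^{-1/2}\log(2\lambda)\le C\lambda^{-\gamma}$. The other two are bounded by geometric series with sum at most $C(\lambda\tau_0)^{-1/2}$. Finally, $(\lambda\tau_0)^{-1/2}\le C\{\lambda^{-\gamma}+(\Lambda/\lambda)^{1/2}\}$. □

The second lemma controls the effect of a smooth displacement of size $\delta$. Such a displacement changes the phases at frequency $1/\delta$ by an amount of order one, but its average effect is small.

**Lemma 2.** *Assume (A1) and (A2). Let $(\tilde Y,\tilde{\mathbf Z})$ be processes on $\mathcal T$ with $\|\tilde Z_k\|_r\le C$, $|\tilde{\mathbf Z}-\mathbf Z|\le\delta$ and $|\tilde Y-Y|\le\delta$, where $\delta\le1$. Then*
$$\int_{\mathcal T}\sum_{|\mathbf q|\le2/\delta}\big|E[\tilde Y\chi(\tilde{\mathbf Z})e_{\mathbf q}(\tilde{\mathbf Z})]-E[Y\chi(\mathbf Z)e_{\mathbf q}(\mathbf Z)]\big|^2dt\le C\delta^{2\gamma},$$
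*where all processes are evaluated at $t$. The same holds with $Y=\tilde Y=1$.*

*Proof.* Put $\mathbf D=(\tilde{\mathbf Z}-\mathbf Z)/\delta$, so that $|\mathbf D|\le1$. Taylor's formula on intervals of length $\delta^{1/r}/2$, together with the equivalence of norms on polynomials of degree $L$, gives $|\mathbf D'|\le C\delta^{-1/r}$. In multi-index notation,
$$e_{\mathbf q}(\tilde{\mathbf Z})=e_{\mathbf q}(\mathbf Z)\sum_{\mathbf a}\frac{(-2\pi i\delta\mathbf q)^{\mathbf a}}{\mathbf a!}\mathbf D^{\mathbf a}.\tag{7}$$

Let $A=Y\chi(\mathbf Z)$. The first bound in (5) gives
$$E\{\tilde Y\chi(\tilde{\mathbf Z})-A\}^2\le C\delta,\qquad E\{A(t)-A(s)\}^2\le C|t-s|.$$
By (7) and the second bound in (5), replacing $\tilde Y\chi(\tilde{\mathbf Z})$ by $A$ changes the square root of the integral by at most $C\delta^{1/2}\le C\delta^\gamma$.

After this replacement, only the terms of (7) of order $l=a_1+\dots+a_d\ge1$ remain. They vanish at $\mathbf q=\mathbf 0$. Lemma 1 applies to $A\mathbf D^{\mathbf a}/C$ with $\Lambda=l\delta^{-1/r}$. For $\lambda\le2/\delta$, the remaining terms therefore have total norm $[\,\cdot\,]_\lambda$ at most
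$$C\sum_{l\ge1}\frac{(C\delta\lambda)^l}{l!}\,l^{1/2}\big(\lambda^{-\gamma}+\delta^{-1/(2r)}\lambda^{-1/2}\big)\le C\big(\delta\lambda^{1-\gamma}+\delta^{1-1/(2r)}\lambda^{1/2}\big).$$
The sum over dyadic $\lambda\le2/\delta$ is at most $C\delta^\gamma$. □

### 6.2 Proof of Theorem 1

Regard $\mathcal Z$ as a torus, and put $\rho(t,\mathbf z)=E(Y(t)\mid\mathbf Z(t)=\mathbf z)\,p(t,\mathbf z)$. Both $p$ and $\rho$ are bounded. Apply Lemma 1 with $\Lambda=1$ to constant multiples of $\chi(\mathbf Z)$ and $Y\chi(\mathbf Z)$, and sum over dyadic bands. For $f=p$ and $f=\rho$, the Fourier coefficients $\hat f(t,\mathbf q)$ satisfy
$$\int_0^1\sum_{|\mathbf q|\ge\lambda}|\hat f(t,\mathbf q)|^2dt\le C\lambda^{-2\gamma}.\tag{8}$$
Since $\gamma<1$, Parseval's identity gives $\|f(\cdot,\cdot+\mathbf u)-f\|\le C|\mathbf u|^\gamma$.

The additive functions form a closed subspace of $L^2(\mathcal Z)$, and $c\le p\le C$ on $\mathcal Z$. So $m(t,\cdot)$ exists, is unique, and has $L^2$ norm at most $C$. The same bound holds for its components. The normal equations are
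$$\int_{\mathcal Z}(\rho-mp)\,g\,d\mathbf z=0\quad\text{for all additive }g.\tag{9}$$
They imply
$$\mu_k(t,z_k)\int p\,d\mathbf z_{-k}=\int\rho\,d\mathbf z_{-k}-\int\Big(\mu_0+\sum_{l\ne k,\ l\ge1}\mu_l\Big)p\,d\mathbf z_{-k},$$
where $\mathbf z_{-k}$ omits $z_k$. The right side is bounded and $\int p\,d\mathbf z_{-k}\ge1/B$, so $\mu_k$ is bounded. Apart from $\mu_k$, only $p$ and $\rho$ depend on $z_k$ in this equation. The bound for shifts in $z_k$ follows.

For shifts in time we may assume that $u$ is small. Apply Lemma 2 on $[0,1-u]$ with $(\tilde Y,\tilde{\mathbf Z})(t)=(Y,\mathbf Z)(t+u)$ and $\delta=Bu$. Together with (8), this shows that the increments $\partial_u\rho$ and $\partial_up$ from $t$ to $t+u$ have norm at most $Cu^\gamma$. Take $g=\partial_um$ in (9) at both times. Then
$$\int_{\mathcal Z}g^2\,p(t+u,\cdot)=\int_{\mathcal Z}g\,\{\partial_u\rho-m(t,\cdot)\,\partial_up\}.$$
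Since $m$ is bounded, $\|\partial_um\|\le Cu^\gamma$.

The optimality of $\gamma$ is proved at the end of Section 6.4. □

### 6.3 Proof of Theorem 2

By symmetry it suffices to treat $t\in\mathcal T=[0,1/2]$. The estimator is bounded, so we may assume that $n$ is large enough for $\log(n+2)$ to exceed the bound in Theorem 1.

*Interpolation.* All windows lie in $[0,1]$. Under both plans, the probability $\nu$ that a subject is available does not depend on $t$. Neither does the conditional law of the offsets $u_0,\dots,u_{L_0}$ of the selected visits from $t$.

Under (D1), $\nu=Nh$. Under (D2), the event that each window contains exactly one visit has probability at least $cNh$. By (2) and (4), $K^{2+2\gamma}\le CnN^r$ and $K^{1+2\gamma}\le Cn$. Hence
$$n\nu\ge c\,n\min(N^r/K,1)\ge cK^{1+2\gamma}.\tag{10}$$

Fix the offsets. Then $\tilde{\mathbf Z}(t)=\sum_jw_j\mathbf Z(t+u_j)$, with Lagrange weights $w_j$ that do not depend on $t$. Define $\tilde Y$ in the same way from the noise-free response. The nodes are at least $1/N$ apart and within $C/N$ of $t$. Thus $\sum_j|w_j|\le C$, and $|w_j|\le CNh$ for $j\ge1$. In particular, $\|\tilde Z_k\|_r\le C$.

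If $L_0=L$, subtracting the Taylor polynomial at $t+u_0$ shows that the interpolation error is at most $C(h^r+Nh\cdot N^{-r})\le ChN^{1-r}$. If $L_0=0$, the same bound holds because $N$ is bounded. So
$$|\tilde{\mathbf Z}-\mathbf Z|\le\delta,\qquad|\tilde Y-Y|\le\delta,\qquad\text{where }\delta=C_1c_0/K$$
and $C_1$ does not depend on $c_0$.

*The Gram matrix.* Let $\boldsymbol\phi$ be the vector of the $1+2dK$ orthonormal trigonometric basis functions of $\mathcal V_K$. Then $\boldsymbol\phi^\top\boldsymbol\phi=1+2dK$. Put
$$\hat{\mathbf G}(t)=(n\nu)^{-1}\sum_{i\text{ available}}(\chi\boldsymbol\phi\boldsymbol\phi^\top)(\tilde{\mathbf Z}_i(t)).$$

Let $f\in\mathcal V_K$ have norm one, so that $f^2\le CK$. Expand $f$ in its Taylor series and use Bernstein's inequality for trigonometric polynomials. This gives
$$E\{f(\tilde{\mathbf Z})-f(\mathbf Z)\}^2\le C(e^{CK\delta}-1)^2 .$$
By (5), $E[\{\chi(\tilde{\mathbf Z})-\chi(\mathbf Z)\}^2f(\mathbf Z)^2]\le CK\delta$. By (A3), $E[\chi(\mathbf Z)f(\mathbf Z)^2]\ge1/B$.

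We can therefore fix $c_0$ so small that $K\delta\le1$ and $\lambda_{\min}(E\hat{\mathbf G}(t))\ge1/(2B)$. The matrix Chernoff inequality (Tropp (2012), Theorem 1.1) states that a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, whose mean has least eigenvalue $a$, has least eigenvalue below $a/2$ with probability at most $De^{-a/(8R)}$. By (10),
$$P\{\lambda_{\min}(\hat{\mathbf G}(t))<1/(4B)\}\le CK\exp(-cK^{2\gamma}).$$
Since $K\ge n^{1/3}$ and $|\hat m|\le C\log(n+2)$, this event contributes at most $CK^{-2\gamma}$ to the risk.

*Bias and variance.* Let $g(t,\cdot)\in\mathcal V_K$ be obtained from $m(t,\cdot)$ by replacing each $\mu_k$, $k\ge1$, by its Fejér mean. Theorem 1 gives $|g|\le C$ and $\|g-m\|\le CK^{-\gamma}$. Off the exceptional event, the untruncated fit differs from $g(t,\cdot)$ in $L^2(\mathcal Z)$ by at most $4B$ times the Euclidean norm of
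$$\mathbf S(t)=(n\nu)^{-1}\sum_{i\text{ available}}\chi(\tilde{\mathbf Z}_i)\{\hat Y_i-g(t,\tilde{\mathbf Z}_i)\}\boldsymbol\phi(\tilde{\mathbf Z}_i).$$
Truncation does not increase the error of any component. By independence and (10), the total variance of $\mathbf S(t)$ is at most $CK/(n\nu)\le CK^{-2\gamma}$.

It remains to bound $E\mathbf S(t)$. Fix the offsets again. Let $\Delta_\rho$ be the trigonometric polynomial whose coefficients, for $|\mathbf q|\le2K$, are the differences in Lemma 2. Let $\Delta_p$ be the corresponding polynomial for $Y=\tilde Y=1$.

For $f\in\mathcal V_K$, the product $gf$ has frequencies at most $2K$. Using (9),
$$E[\chi(\tilde{\mathbf Z})\{\hat Y-g(t,\tilde{\mathbf Z})\}f(\tilde{\mathbf Z})]=\int_{\mathcal Z}\{\Delta_\rho-g\Delta_p+(m-g)p\}f .$$
By Lemma 2, the function in braces has norm at most $CK^{-\gamma}$ on $\mathcal T\times\mathcal Z$. The law of the offsets does not depend on $t$, so Jensen's inequality gives
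$$\int_{\mathcal T}E\mathbf S(t)^\top E\mathbf S(t)\,dt\le CK^{-2\gamma}.$$
Finally, $K^{-2\gamma}\le\varepsilon_{n,N}^2$. □

### 6.4 Proof of Theorem 3

*Construction.* The response is a fair sign $Y$, constant in time. Let $U$ and $V$ be independent and uniform on $[-5,5]$ and $[-2,2]$. The covariates $Z_2,\dots,Z_d$ are copies of $U+Vt$, independent of each other and of everything else. We now construct $X=Z_1$.

Fix a smooth function $0\le\varphi\le1$ that is supported in $(-1/2,1/2)$ and equals one on $[-1/4,1/4]$. For an interval $I$ with midpoint $t_I$, put $\varphi_I(t)=\varphi((t-t_I)/|I|)$.

Take an integer $H\ge0$ and dyadic lengths $b_1>\dots>b_H>\tau$, each at most a quarter of the preceding one, with $b_1\le1$ and $\tau\le1/4$. In this section constants may depend on $H$. The half-open dyadic intervals of length $b_i$ are the *blocks* of level $i$. A *window* is a dyadic interval of length $\tau$ that lies in the middle half of every block containing it. The windows have total length $2^{-H}$.

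For a small constant $\eta$, put
$$\varrho_i=\eta b_i^r,\qquad\Delta_i=\varrho_i/(4b_i),\qquad\delta=\eta\tau^r/8 .$$
For each block $I$ of level $i$, let $R_I$ and $S_I$ be uniform on $[-\varrho_i,\varrho_i]$ and $[-\Delta_i,\Delta_i]$. These variables, $U$, $V$ and $Y$ are all independent. Define
$$X(t)=U+Vt+\sum_I\{R_I+S_I(t-t_I)\}\varphi_I(t)+\delta\sum_JD_J\varphi_J(t),\tag{11}$$
where $J$ ranges over the windows and the signs $D_J$ are specified below. Choose $\eta$ so small that the two sums together have norm $\|\cdot\|_r$ at most $1/4$.

On a window $J$, the part of (11) before the last sum is a straight line. Let $z_J$ be its value at $t_J$, and let $v_J$ be its slope.

Place at least $c\tau/\delta^2$ disjoint rectangles $\omega$, of width $\delta$ in $z$ and height $\delta/\tau$ in $v$, inside $[1/4,3/4]\times[0,1]$. Let $\psi_\omega$ equal $1$ on the left half of $\omega$, $-1$ on the right half, and $0$ elsewhere. For parameters $\theta_{J,\omega}\in[-1/2,1/2]$, put
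$$a_J^\theta=\sum_\omega\theta_{J,\omega}\psi_\omega,\qquad \zeta_J=\prod_{I\supset J}(1-2|R_I|/\varrho_I)_+ ,$$
where $\varrho_I$ is the value of $\varrho_i$ at the level of $I$. Given all the earlier variables, let the signs $D_J$ be independent with means $Y\zeta_J\,a_J^\theta(z_J,v_J)$.

*The regression function.* At each time at most one $D_J$ enters (11). After averaging over $Y$, that sign is fair and independent of $U$, $V$ and all $(R_I,S_I)$. So $(U,V)$ is independent of the two sums in (11) and of their derivatives at that time. It follows that (A1)–(A3) hold for $B\ge10^d$, and that $X(t)$ has density $1/10$ on $[0,1]$.

Given all $(R_I,S_I)$, the pair $(z_J,v_J)$ has density $1/40$ on the rectangles. For a function $f(z,v)$ and $t\in J$, write
$$\Pi_Jf(t,x)=\int f(x-v(t-t_J),v)\,dv .$$
Averaging over $D_J$ shows that (1) holds with the single nonzero component
$$\mu_1=\sum_{J,\omega}\theta_{J,\omega}\,g_{J,\omega},$$
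where
$$g_{J,\omega}(t,x)=\frac{E\zeta_J}{8}\big\{\Pi_J\psi_\omega(t,x-\delta\varphi_J(t))-\Pi_J\psi_\omega(t,x+\delta\varphi_J(t))\big\}1\{t\in J\}$$
and $E\zeta_J=4^{-H}$. Each $g_{J,\omega}$ is supported in $0\le x\le1$ and has integral zero in $x$.

After a translation and a shear, $g_{J,\omega}$ equals $\delta/\tau$ times a fixed function of $(t/\tau,x/\delta)$. That function is not zero, because a nonzero function with compact support differs from its translates. Hence $\|g_{J,\omega}\|^2=c\,\delta^3/\tau$, and
$$\sum_{J,\omega}\|g_{J,\omega}\|^2\ge c\,\delta/\tau\ge c\,\tau^{r-1}.\tag{12}$$

*Reduction to Fisher information.* Give the parameters independent priors with density $2\cos^2(\pi\theta)$, which has Fisher information $4\pi^2$. Suppose that the information matrix of one subject is at most $\mathcal I$ times the identity for all $\theta$. By the van Trees inequality (Gill and Levit (1995)), the Bayes risk for any linear functional $\mathbf a^\top\theta$ is at least $\mathbf a^\top\mathbf a/(4\pi^2+n\mathcal I)$.

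Apply this to the coefficients of $\mu_1$ in an orthonormal basis and sum. By (12),
$$\mathcal R_{n,N}\ge\frac{c\,\tau^{r-1}}{1+n\mathcal I}.\tag{13}$$

To bound $\mathcal I$ we may reveal additional variables. All likelihoods below are polynomials in $\theta$, with supports that do not depend on $\theta$. Fix a direction $\alpha=(\alpha_{J,\omega})$, and put
$$\kappa_J=E\,a_J^\alpha(z_J,v_J)^2\le C\tau^{2r-1}\sum_\omega\alpha_{J,\omega}^2 .\tag{14}$$
If the variables that determine its mean are revealed, the sign $D_J$ carries expected information at most $2\kappa_J$ in direction $\alpha$.

*Part (i).* Take $H=0$ and reveal all variables. The signs are conditionally independent, so $\mathcal I\le C\tau^{2r-1}$. The choice $\tau\asymp n^{-1/(2r-1)}$ in (13) proves (i).

*The information in one visit.* For (ii) and (iii), part (i) allows us to assume that $N\le c\,n^{1/(2r-1)}$ with $c$ as small as we wish. Take
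$$\tau\asymp(nN^r)^{-1/(3r-1)},\qquad \frac1{2N}<b_1\le\frac1N .$$
Then $N\tau$ is small, and there is room for $H$ levels.

Condition on the visit times of one subject. A visit that lies in a window is *hidden at level $i$* if $i$ is the first level at which its block contains no other visit. If there is no such level, the visit is *crowded*.

Reveal $Y$, $U$, $V$, the other covariates, and all pairs $(R_I,S_I)$ except those of the blocks at which a visit is hidden. The law of these variables does not involve $\theta$. Given them, the data are determined by two kinds of variables: the signs $D_J$ of windows with a crowded visit, and the values $X(T)$ at hidden visits. Each unrevealed block contains only one visit. These variables are therefore conditionally independent, and their informations add.

Consider a visit $T\in J$ hidden in a block $I$ of level $i$, and write $\varrho=\varrho_i$ and $\Delta=\Delta_i$. Then
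$$X(T)=\ell(T)+R_I+S_I(T-t_I)+\delta D_J\varphi_J(T),$$
where the line $\ell$ is known. The pair $(z_J,v_J)$ is uniform on a parallelogram $\Omega$ of area $4\varrho\Delta$, whose extent in $v$ is $2\Delta$.

Regard $\zeta_J$ as a function $\zeta(z,v)$ on $\Omega$, extended by zero. It is Lipschitz in $z$ with constant $2/\varrho$, and it vanishes unless $|R_I|\le\varrho/2$. Put $f=\zeta a_J^\alpha$. The derivative of the conditional density of $X(T)$ in direction $\alpha$ is
$$\frac{Y}{8\varrho\Delta}\{\Pi_Jf(T,x-\delta\varphi_J(T))-\Pi_Jf(T,x+\delta\varphi_J(T))\}.$$

We have $|S_I(T-t_I)|\le\varrho/8$ and $\delta\le\varrho/8$. So this derivative vanishes unless $|x-\ell(T)|\le3\varrho/4$. On that range the density at $\theta=0$ equals $1/(2\varrho)$, and the density at any $\theta$ is at least half as large. The information is therefore at most
$$\frac{C}{\varrho\Delta^2}\int\Pi_Jf(T,x)^2dx .\tag{15}$$

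We integrate (15) over $T\in J$, using two estimates. First, for any $f_1$ supported in $\Omega$, the Cauchy–Schwarz inequality gives
$$\int_J\!\int(\Pi_Jf_1)^2\le2\Delta\tau\|f_1\|^2 .$$
Second, the Fourier transform of $\Pi_Jf_1(T,\cdot)$ at $\xi$ is $\hat f_1(\xi,\xi(T-t_J))$. If $f_1=\partial_zF$, the substitution $\xi'=\xi(T-t_J)$ gives
$$\int_J\!\int(\Pi_Jf_1)^2\le\iint\frac{|\hat f_1(\xi,\xi')|^2}{|\xi|}\,d\xi\,d\xi'\le2\pi\|F\|\,\|f_1\| .$$

Let $A(z,v)=\int_{-\infty}^za_J^\alpha(z',v)\,dz'$. Each $\psi_\omega$ has integral zero in $z$, so $|A|\le\delta|a_J^\alpha|$ almost everywhere. Write
$$f=\partial_z(\zeta A)-A\,\partial_z\zeta,\qquad \sigma^2=\iint_\Omega(a_J^\alpha)^2 .$$
Then $\|\zeta A\|\le\delta\sigma$, $\|A\,\partial_z\zeta\|\le2\delta\sigma/\varrho$ and $\|\partial_z(\zeta A)\|\le2\sigma$. Apply the second estimate to the first term of $f$, and the first estimate to the second term. Since $\Delta\tau\le\varrho$ and $\delta\le\varrho$,
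$$\int_J\!\int(\Pi_Jf)^2\le C(\delta+\Delta\tau\delta^2/\varrho^2)\sigma^2\le C\delta\sigma^2 .$$

The expectation of $\sigma^2$ over the revealed variables is $4\varrho\Delta\kappa_J$. So the expected information of a visit hidden at level $i$, integrated over $T\in J$, is at most
$$C(\delta/\Delta_i)\,\kappa_J\le C\tau^rb_i^{1-r}\kappa_J .\tag{16}$$

*Part (ii).* Take $H=1$. Under (D1) every block contains at most one visit, and the visits have intensity $N$. By (14) and (16),
$$\mathcal I\le CN\tau^rb_1^{1-r}\tau^{2r-1}\le CN^r\tau^{3r-1}\le C/n .$$
Now (13) proves (ii).

*Part (iii).* Take $H\ge1/\beta$ and put $b_{H+1}=\tau$. Since $b_1/\tau\le Cn$, we can choose the intermediate lengths so that $b_i/b_{i+1}\le\Gamma=Cn^{1/H}$ for $1\le i\le H$.

Given that a particular visit falls in $J$, its level depends only on the other visits. It is hidden at level $i\ge2$ with probability at most $Nb_{i-1}$, and it is crowded with probability at most $Nb_H$. Therefore
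$$\mathcal I\le C\tau^{2r-1}\Big\{(N\tau)^r+N^2\tau^r\sum_{i=2}^Hb_{i-1}b_i^{1-r}+N^2\tau b_H\Big\}.$$
For $r\le2$ we have $b_{i-1}b_i^{1-r}\le\Gamma N^{r-2}$ and $N^2\tau b_H\le\Gamma(N\tau)^2\le\Gamma(N\tau)^r$. Thus $n\mathcal I\le C\Gamma$, and (13) proves (iii).

*Optimality in Theorem 1.* Take $H=0$. For fixed $t$, each $g_{J,\omega}$ is supported in an interval of length at most $u=4\delta$. The parameters are independent and centered under the prior. By (12), the prior mean of $\|\mu_1(\cdot,\cdot+u)-\mu_1\|^2$ is at least $c\tau^{r-1}\ge cu^{2\gamma}$. Since $\tau$ can be arbitrarily small, $\gamma$ cannot be increased. □

### 6.5 Proof of Theorem 4

We may assume that $n$ is large. There are at most $C\log^3n$ candidates, and one of them, $g_0$, satisfies the requirements of Theorem 2 for the first half of the sample. Condition on that half.

For a candidate $g$, put $\mathcal E(g)=\int_0^1\int_{\mathcal Z}(g-m)^2p$, which is comparable to $\|g-m\|^2$. The average density of the visit times is uniform under both plans. By (9), the variable
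$$\xi_g=\mathrm{CV}(g)-\mathrm{CV}(m)-\mathcal E(g)$$
has mean zero. Apply Jensen's inequality within each subject and use $|g|\le C\log n$. This gives $E\xi_g^2\le v\,\mathcal E(g)$ with $v=C\log^2n/n$.

Put $W=\sum_g(|\xi_g|-\mathcal E(g)/2)_+$. Since $(|\xi|-a/2)_+\le\xi^2/(2a)$, we have $EW\le Cv\log^3n$. The inequality $\mathrm{CV}(\hat m^*)\le\mathrm{CV}(g_0)$ implies
$$\mathcal E(\hat m^*)\le3\mathcal E(g_0)+4W .$$
Take expectations, apply Theorem 2, and note that $\varepsilon_{n,N}^2\ge n^{-1/2}$. □

## Reference

Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14:3487–3524.

Bouchut, F. and Desvillettes, L. (1999). Averaging lemmas without time Fourier transform and application to discretized kinetic equations. *Proceedings of the Royal Society of Edinburgh, Section A*, 129:19–36.

Buja, A., Hastie, T., and Tibshirani, R. (1989). Linear smoothers and additive models. *The Annals of Statistics*, 17:453–555.

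Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics*, 39:2330–2355.

Candès, E. J. and Donoho, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Communications on Pure and Applied Mathematics*, 57:219–266.

Devroye, L. (1982). Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 4:154–157.

DiPerna, R. J. and Lions, P.-L. (1989). Global weak solutions of Vlasov–Maxwell systems. *Communications on Pure and Applied Mathematics*, 42:729–757.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

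Golse, F., Lions, P.-L., Perthame, B., and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis*, 76:110–125.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

Hall, P., Müller, H.-G., and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *The Annals of Statistics*, 34:1493–1517.

Hu, L., Huang, T., and You, J. (2020). Unified statistical inference for a novel nonlinear dynamic functional/longitudinal data model. arXiv:2007.01784.

Lions, P.-L. (1995). Régularité optimale des moyennes en vitesses. *Comptes Rendus de l'Académie des Sciences, Série I*, 320:911–915.

Mammen, E., Linton, O. B., and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *The Annals of Statistics*, 27:1443–1490.

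Stone, C. J. (1985). Additive regression and other nonparametric models. *The Annals of Statistics*, 13:689–705.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

Vogt, M. (2012). Nonparametric regression for locally stationary time series. *The Annals of Statistics*, 40:2601–2633.

Yan, S., Yao, F., and Zhou, H. (2023). Deep regression for repeated measurements. arXiv:2302.13908.

Zhang, X., Park, B. U., and Wang, J.-L. (2013). Time-varying additive models for longitudinal data. *Journal of the American Statistical Association*, 108:983–998.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. *The Annals of Statistics*, 44:2281–2321.
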